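# HOW MUCH DEGREE HETEROGENEITY CAN THE SYMMETRIZED LAPLACIAN INVERSE MATRIX (SLIM) TOLERATE?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The SLIM method applies k-means to eigenvectors with no correction for node degrees, yet it performs well under the degree-corrected block model. We explain why, and find where this ends. If the block matrix is positive definite and the communities have equal mean squared expected degrees, the true partition is the unique k-means optimum of the unregularized population embedding, however heterogeneous the degrees are. For observed networks, we consider a fixed number $K$ of assortative communities with fixed signal strength, comparable sizes and volumes, and nearly equal mean squared degrees. Let the expected degrees lie in $[\delta,R\delta]$, where $\delta\gg\log n$ and $KR^2\delta\le n$. With regularization $0\le\tau\le\delta$ and exact k-means, the critical ratio $R$ for uniform consistency has order $\min\{\delta,(\delta/\tau)^4\}$. Explicit examples attain both terms. In particular, the recommended amount of regularization can make the method inconsistent at a bounded degree ratio.

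*Key words and phrases:* Community, degree-corrected block model, k-means, lower bound, regularization, spectral method.

## 1. Introduction

Early theory for spectral community detection assumed that nodes in one community have the same expected degree. The degree-corrected stochastic block model (DCSBM) of Karrer and Newman (2011) drops this assumption. Under it, the usual spectral embeddings spread each community along a ray, and k-means may split the nodes by degree.

The standard remedies remove the degrees before clustering. Qin and Rohe (2013) and Lei and Rinaldo (2015) normalized the rows of the eigenvector matrix. Jin (2015) took ratios of eigenvectors. Gulikers, Lelarge and Massoulié (2017) and Modell and Rubin-Delanchy (2021) used matrices whose population eigenvectors are constant on communities. Recent analyses of row normalization include Liu, Wang and Wang (2026) and Park and Hao (2026). In all these works, each community collapses to one point in the population.

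The SLIM method of Jing et al. (2022) does not have this property. Its authors proved consistency for the ordinary block model. They also observed good performance under the DCSBM, for the SLIM and for other methods built for sparse networks, and left the reason as an open question. The closest later work is Qing and Wang (2020), who studied a variant for degree-corrected mixed memberships. That variant normalizes the rows, and its analysis assumes that the population clustering loss has a well-separated minimum at the right place.

In this paper, we answer the question for the original algorithm, with k-means solved exactly. Let the expected degrees lie in $[\delta,R\delta]$, and let $\tau$ be the regularization parameter. Our results concern assortative models.

- If the communities have equal mean squared expected degrees, the unregularized population SLIM finds them for every $R$ (Theorem 1).
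- For $K$ comparable communities with fixed signal strength and nearly equal mean squared degrees, the expected error is $O(R/\delta)$, provided $\delta\ge C\log n$ and $R\le c(\delta/\tau)^4$ (Theorem 2).
- Neither restriction on $R$ can be improved in order. When $\delta\gg\log n$, $\tau\le\delta$ and $KR^2\delta\le n$, uniform consistency fails if $R/\delta$ stays away from zero, or if $R\ge C(\delta/\tau)^4$ (Theorem 3).
- Any fixed imbalance between the mean squared degrees of the communities allows a counterexample, if the signal is a small enough constant (Proposition 1).

To our knowledge, these are the first guarantees for the unmodified SLIM under degree heterogeneity, and the first matching lower bounds.

Section 2 gives the main idea and recalls the algorithm. Section 3 states the results, and section 4 describes the examples behind the lower bounds. Section 5 concludes. All proofs are in the Supplementary Material at the end.

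## 2. Methodology

### 2.1. Motivation

In the population, the probability that a random walk moves from $i$ to $j$ in a given number of steps is a block effect times the degree of $j$. Chen, Zhang and Rohe (2020) used this factorization to study personalized PageRank. The columns of the walk matrix are therefore constant on each community, while its rows are proportional to the degrees.

The SLIM averages a power series in this matrix with its transpose. For balanced communities, the leading eigenspace is then spanned by the vectors $e_k+t_k$. Here $e_k$ is the indicator of community $k$ and $t_k$ is its degree vector, *both scaled to unit length*. However large the hubs are, they cannot outweigh the constant part. This leaves the true partition a positive margin, which shrinks as the heterogeneity grows. The tolerance of the method is found by comparing that margin with the sampling noise and with the bias from regularization.

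### 2.2. The algorithm

Fix $\alpha\in(0,1)$ and $\tau\ge0$. Given the adjacency matrix $A$, the algorithm in section 2.2 of Jing et al. (2022) is as follows.

1. Form $A_\tau=A+(\tau/n)\mathbf 1\mathbf 1^T$, $\hat D_\tau=\mathrm{diag}(A_\tau\mathbf 1)$, $\hat Q_\tau=\hat D_\tau^{-1}A_\tau$ and $\hat W_\tau=(I-\alpha\hat Q_\tau)^{-1}$.
2. Let $\hat M$ be $(\hat W_\tau+\hat W_\tau^T)/2$ with its diagonal set to zero.
3. Let $\hat X$ hold orthonormal eigenvectors for the $K$ largest eigenvalues of $\hat M$.
4. Return a partition $\hat{\mathcal S}$ of the rows of $\hat X$ into $K$ nonempty sets with the least k-means cost.

No nodes are removed. Ties are broken arbitrarily, and the output is arbitrary if $\hat D_\tau$ is singular.

For a partition $\mathcal S=(S_1,\dots,S_K)$, put $w_l=|S_l|^{-1/2}\mathbf 1_{S_l}$. The k-means cost on the rows of a matrix $X$ is $\|X\|_F^2-J_X(\mathcal S)$, where
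$$J_X(\mathcal S)=\sum_l\|X^Tw_l\|^2$$
(Zha et al. (2001)). Thus k-means maximizes $J_X$, which depends only on $XX^T$.

## 3. Main Results

### 3.1. Model assumptions and notation

The true partition is $\mathcal V=(V_1,\dots,V_K)$, with $K\ge2$, $n_k=|V_k|$, and $g_i$ the label of node $i$. The entries $A_{ij}=A_{ji}$, $i\le j$, are independent Bernoulli variables with means $P_{ij}=\theta_i\theta_jB_{g_ig_j}$, where $\theta_i>0$. Let $d_i=\sum_jP_{ij}$ and $D=\mathrm{diag}(d_i)$. Define
$$v_k=\sum_{i\in V_k}d_i,\qquad s_k^2=\frac1{n_k}\sum_{i\in V_k}d_i^2,\qquad m_k=\frac{v_k}{n_ks_k},\qquad m=\min_km_k .$$
Then $0<m\le1$, and a small $m$ means strong heterogeneity. The unit vectors
$$e_k=\frac{\mathbf 1_{V_k}}{\sqrt{n_k}},\qquad t_k=\frac{De_k}{s_k},\qquad u_k=\frac{e_k+t_k}{\sqrt{2+2m_k}}$$
are the columns of the matrices $E$, $T$ and $U$. Note that $E^TT=\mathrm{diag}(m_k)$.

Replacing $A$ by $P$ in step 1 gives $P_\tau,D_\tau,Q_\tau,W_\tau$. Put $H_\tau=W_\tau-I$ and $M_\tau=(H_\tau+H_\tau^T)/2$. We omit the subscript when $\tau=0$. The loss $L(\mathcal S)$ is the fraction of misplaced nodes, minimized over relabelings.

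Fix $\lambda\in(0,1)$ and $\pi\in(0,1/K]$. Constants $c,C$, with or without subscripts, depend only on $K,\alpha,\lambda,\pi$.

**Condition 1.** For given $\delta>0$, $R\ge1$ and $\beta\in[0,1]$:

1. $n_k\ge\pi n$ and $v_k\ge\pi\sum_lv_l$ for all $k$;
2. the $K$th largest eigenvalue of $D^{-1}P$ is at least $\lambda$;
3. $\delta\le d_i\le R\delta$ for all $i$;
4. $\max_ks_k\le(1+\beta)\min_ks_k$.

Let $\mathrm{Risk}_\tau(\delta,R,\beta)$ be the supremum of $\mathbb EL(\hat{\mathcal S})$ over all DCSBMs on $n$ nodes that satisfy Condition 1.

### 3.2. Main result

#### 3.2.1. The population embedding

The first theorem does not need Condition 1.

**Theorem 1.** *Suppose $B$ is positive definite and $s_1=\dots=s_K$. Then $M$ has exactly $K$ positive eigenvalues, and their eigenvectors span the columns of $U$. For every partition $\mathcal S$ into $K$ nonempty sets,*
$$J_U(\mathcal V)-J_U(\mathcal S)\ \ge\ \frac m4\,L(\mathcal S).\tag{3.1}$$
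*In particular, $\mathcal V$ is the unique k-means optimum.*

**Remark 1.** The weight on $t_k$ cannot be increased. Take equal communities in which a fraction $R^{-1/2}$ of the nodes are hubs of degree $R\delta$, and the rest have degree $\delta$. Define the *hub partition* $\mathcal H$ to consist of the hubs of $V_2,\dots,V_K$ as $K-1$ clusters, with all other nodes in one cluster. For unit vectors proportional to $e_k+\chi t_k$, as $R\to\infty$,
$$J(\mathcal V)\to\frac K{1+\chi^2},\qquad J(\mathcal H)\to\frac{1+(K-1)\chi^2}{1+\chi^2}.$$
So $\mathcal H$ wins for every $\chi>1$. It also wins for the adjacency and normalized Laplacian embeddings, where the limits are $0$ and $K-1$.

#### 3.2.2. Consistency under degree heterogeneity

**Theorem 2.** *There are positive constants $\beta_0,c_0,C_0$ with the following property. If $\beta\le\beta_0$, $\delta\ge C_0\log n$ and $R\tau^4\le c_0\delta^4$, then*
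$$\mathrm{Risk}_\tau(\delta,R,\beta)\le C_0R/\delta .$$

**Remark 2.** Suppose the labels are uniform, the $\theta_i$ are independent draws from a fixed law on a compact subset of $(0,\infty)$, and $B$ is a multiple of a fixed positive definite matrix with equal row sums. With probability tending to one, Condition 1 holds for suitable $\lambda,\pi$, with bounded $R$ and $\beta\to0$. This includes the DCSBM design with equal community proportions in Jing et al. (2022), once the degrees reach $C\log n$.

#### 3.2.3. Lower bounds

**Theorem 3.** *There is a constant $C_1$ with the following property. Let $n\to\infty$ through multiples of $K$, with $\delta/\log n\to\infty$, $0\le\tau\le\delta$ and $KR^2\delta\le n$. Suppose that*
$$\text{(a)}\quad \liminf R/\delta>0\qquad\text{or}\qquad\text{(b)}\quad R\tau^4\ge C_1\delta^4\ \text{ for all }n.$$
*Then $\liminf\mathrm{Risk}_\tau(\delta,R,0)>0$.*

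The assumption $KR^2\delta\le n$ keeps the edge probabilities between hubs at most one. Theorems 2 and 3 place the critical ratio at order $\min\{\delta,(\delta/\tau)^4\}$. Applying them along subsequences gives an exact criterion for $\tau=0$.

**Corollary 1.** *Let $n\to\infty$ through multiples of $K$, with $\delta/\log n\to\infty$, $KR^2\delta\le n$ and $\beta\le\beta_0$. Then $\mathrm{Risk}_0(\delta,R,\beta)\to0$ if and only if the largest allowed degree $R\delta$ is $o(\delta^2)$.*

The last result shows that $\beta_0$ must depend on the signal strength.

**Proposition 1.** *For every $\alpha\in(0,1)$ and $\beta>0$, there is a sequence of dense DCSBMs with two equal communities, a fixed positive definite $B$, bounded degree ratio and $s_1\le s_2\le(1+\beta)s_1$, such that the following holds. The gap between the second and third eigenvalues of $M$ stays away from zero, but the unregularized SLIM misplaces a fixed positive fraction of the nodes with probability tending to one.*

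## 4. Examples

The first two examples have $K$ communities of size $n'=n/K$. All communities have the same list of degrees, and hence the same volume $v$. We set
$$P_{ij}=\frac{d_id_j}{v}\Gamma_{g_ig_j},\qquad\Gamma=\lambda I+\frac{1-\lambda}K\mathbf 1\mathbf 1^T.\tag{4.1}$$
If the degrees lie in $[\delta,R\delta]$ and $KR^2\delta\le n$, this model satisfies Condition 1 with $\beta=0$.

### 4.1. Failure caused by regularization

Let $R_0\ge C_1(\delta/\tau)^4$, and let $b>0$ be a small constant. Each community has $\lceil n'/R_0\rceil$ hubs of degree $R_0\delta$. Its other nodes are divided as evenly as possible between the degrees $\delta$ and $(1+b)\delta$.

Regularization multiplies the constant part of the informative eigenvectors by $d_i/(d_i+\tau)$. This costs the true partition an amount of order $(\tau/\delta)^2$, while its margin has order $R_0^{-1/2}$. The hub partition then beats every nearly correct partition.

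The example applies to the recommended choice of $\tau$, one tenth of the observed average degree, with the constant ratio $R_0=10^4C_1$ (section S3.1). On the same networks, $\tau=0$ is consistent by Theorem 2. Jing et al. (2022) saw an effect in the same direction on the political blogs network.

### 4.2. Failure caused by rare hubs

Let $R_1=\kappa\delta$ for a small constant $\kappa>0$. Each community has $h=\lceil n'/R_1^2\rceil$ hubs of degree $R_1\delta$. Its other nodes have degree $\delta$.

The hubs carry a vanishing share of the edges, but about half of $\sum_id_i^2$. An ordinary node has about $1/\kappa$ hub neighbors, and these have a non-negligible effect on its position. A fixed fraction of the nodes meet only hubs of a wrong community, and are misplaced.

In both examples the fault lies with the algorithm. The average degree is at most $4\delta$, so the population eigenvector rows of the normalized Laplacian have length at least $c/\sqrt n$. By (S.2) and (S.7) below, normalizing the rows of that embedding gives a consistent method.

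### 4.3. Failure caused by imbalance

The third example is a two-block model in which the second community has slightly larger degrees, and a few nodes of the first have very small $\theta_i$. Symmetrization places these nodes nearer to the second community. The parameters are given in section S4.

## 5. Conclusion and Discussion

For balanced assortative communities, the symmetrization in the SLIM acts as a partial degree correction. It is just strong enough for k-means to succeed in the population at every level of heterogeneity. In the setting of Theorems 2 and 3, the correction survives sampling as long as the largest degree is of smaller order than the square of the smallest. Regularization up to order $\delta^{3/4}$ preserves this range, and regularization of order $\delta$ reduces it to a bounded ratio.

We have not treated degrees below $\log n$, the range $\tau>\delta$, or approximate clustering steps. We have also not shown that the rate $R/\delta$ is optimal inside the region of consistency.

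## Supplementary Material

Matrix norms and $O(\cdot)$ terms refer to the operator norm. We write $X_i$ for row $i$ of $X$, and $\iota_k$ for the $k$th coordinate row vector of $\mathbb R^K$. Put $f(x)=\alpha x/(1-\alpha x)$ and $\epsilon=\tau/\delta$. Throughout, $\epsilon\le1$.

### S1. Proof of Theorem 1

The ratio $d_i/\theta_i$ is constant on each community. Hence $P_{ij}=d_id_j\Gamma_{g_ig_j}/\sqrt{v_{g_i}v_{g_j}}$ for a symmetric matrix $\Gamma$ congruent to $B$. By induction,
$$(Q^r)_{ij}=d_j(\Gamma^r)_{g_ig_j}/\sqrt{v_{g_i}v_{g_j}},\qquad r\ge1 .$$
The matrices $\Gamma$ and $Q$ have the same nonzero eigenvalues, so those of $\Gamma$ lie in $(0,1]$. Summing the series for $H=f(Q)$ gives $H=m^{-1}EGT^T$, where
$$G_{kl}=\sqrt{s_l/s_k}\,F_{kl},\qquad F_{kl}=\frac{m\,f(\Gamma)_{kl}}{\sqrt{m_km_l}}.\tag{S.1}$$
The matrix $F$ is positive definite.

For any $K\times K$ matrix $G'$, write $N_{G'}=EG'T^T+TG'^TE^T$. Then $2mM=N_G$, and
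$$N_F=\tfrac12(E+T)F(E+T)^T-\tfrac12(E-T)F(E-T)^T,\qquad(E+T)^T(E-T)=0 .$$
So $N_F$ has exactly $K$ positive eigenvalues. They are at least $\lambda_{\min}(F)$, and their eigenvectors span the columns of $U$. If the $s_k$ are equal, then $G=F$, which proves the first claim.

The proof of (3.1) does not use the equality of the $s_k$. Put
$$p_{lk}=\frac{|S_l\cap V_k|}{|S_l|},\qquad b_{lk}=\frac1{v_k}\sum_{i\in S_l\cap V_k}d_i ,$$
so that $\sum_kp_{lk}=\sum_lb_{lk}=1$. If $S_l\cap V_k$ is nonempty, let $w$ be its indicator scaled to unit length. The numbers $x=\langle w,e_k\rangle$ and $y=\langle w,t_k\rangle$ lie in $[0,1]$, and $xy=m_kb_{lk}$. Since $(1-x)(1-y)\ge0$, we have $x+y\le1+m_kb_{lk}$. Therefore
$$\langle w_l,u_k\rangle^2\le p_{lk}\frac{(1+m_kb_{lk})^2}{2(1+m_k)}\le\frac{p_{lk}(1+m_kb_{lk})}2 .$$
This also holds when the intersection is empty. Because $J_U(\mathcal V)=\sum_k(1+m_k)/2$,
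$$\Delta(\mathcal S):=J_U(\mathcal V)-J_U(\mathcal S)\ge\frac12\sum_{k,l}m_kb_{lk}(1-p_{lk})\ge\frac{mz}2,$$
where $z=\sum_{k,l}b_{lk}(1-p_{lk})=\sum_{k,l}p_{lk}(1-b_{lk})$.

It remains to show $L(\mathcal S)\le2z$. We may assume $z<1/2$. Then each $l$ has a $k$ with $b_{lk}>1/2$, and different $l$ have different $k$. Relabel so that $b_{ll}>1/2$. Then $b_{lk}<1/2$ for $l\ne k$, and $L(\mathcal S)\le\sum_{l\ne k}p_{lk}\le2z$. ∎

### S2. Proof of Theorem 2

#### S2.1. Preliminaries

Assume Condition 1, and let $\bar d$ be the average of the $d_i$. Then $v_k/n_k\asymp\bar d$, $m_k\asymp m$ and $s_k\asymp\bar d/m$. By (S.1), the eigenvalues of $F$ lie in $[c,C]$ and $\|G-F\|\le C\beta$. Since $s_k^2\le R\delta\,v_k/n_k\le R(v_k/n_k)^2$, we also have $m\ge R^{-1/2}$.

For a symmetric matrix $N$, let $\Pi(N)$ be the projection onto its $K$ leading eigenvectors. Its *gap* is $\lambda_K(N)-\lambda_{K+1}(N)$. We use Theorem 2 of Yu, Wang and Samworth (2015): for symmetric $N,N'$ and an orthonormal basis $X$ of the range of $\Pi(N)$, the range of $\Pi(N')$ has an orthonormal basis $X'$ with
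$$\|X'-X\|_F\le\sqrt{8K}\,\|N'-N\|/\mathrm{gap}(N).\tag{S.2}$$

One consequence is used twice. Let $E',T'$ be $n\times K$ matrices with orthonormal columns and $E'^TT'=O(m)$. Let $F'$ be symmetric with eigenvalues in $[c,C]$, and let $m$ be below a small constant. Then any symmetric $N=E'F'T'^T+T'F'E'^T+O(m)$ has gap at least $c/2$, and
$$\Pi(N)=\tfrac12(E'+T')(E'+T')^T+O(m).\tag{S.3}$$
Indeed, $(E',T')$ is within $O(m)$ of a matrix with $2K$ orthonormal columns. For that matrix the decomposition in section S1 is exact, and (S.2) applies.

Finally, $\|t_k\|_1=m_k\sqrt{n_k}$. So if $w$ is the unit indicator of a set $S$,
$$\|E^Tw\|\le C\sqrt{|S|/n},\qquad\|T^Tw\|\le Cm\sqrt{n/|S|}.\tag{S.4}$$

#### S2.2. The bias from regularization and imbalance

Put $N_\tau=2mM_\tau$, $\nu_i=(1+d_i/\bar d)/n$ and $\omega_i=1+d_i/s_{g_i}$.

**Lemma 1.** *We have $(H_\tau)_{ij}\le C\nu_j$. The matrix $Y=N_\tau-N_G$ satisfies*
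$$\|Y\|\le C\epsilon,\qquad\|E^TYE\|+\|T^TYT\|\le Cm\epsilon,\qquad\|Y_i\|\le C\epsilon\,\omega_i/\sqrt n .$$

*Proof.* Let $\psi_i=d_i/(d_i+\tau)$. Then
$$Q_\tau=\mathrm{diag}(\psi)Q+(\mathbf 1-\psi)\mathbf 1^T/n.\tag{S.5}$$
Row $i$ of $Q$ is proportional to the degrees on each community and sums to one. So $Q_{ij}\le d_j/v_{g_j}\le C\nu_j$, and $|(Q_\tau-Q)_{ij}|\le C\epsilon\nu_j$.

The matrices $W$ and $W_\tau$ are nonnegative with row sums $1/(1-\alpha)$, and $\sum_j\nu_j=2$. The identities $H=\alpha WQ$ and $H_\tau-H=\alpha W_\tau(Q_\tau-Q)(I+H)$ now give $H_{ij}\le C\nu_j$ and $|(H_\tau-H)_{ij}|\le C\epsilon\nu_j$. Thus $|Y_{ij}|\le Cm\epsilon(\nu_i+\nu_j)$. The stated bounds follow from
$$\|\nu\|\le\frac C{m\sqrt n},\qquad\langle\nu,e_k\rangle\le\frac C{\sqrt n},\qquad\|t_k\|_1\le Cm\sqrt n,\qquad mn\nu_i\le C\omega_i .\qquad∎$$

The eigenspace moves by $O(\epsilon)$, which may far exceed the margin $m$. The next lemma shows that the first-order effect nearly cancels on the columns of $E$ and of $T$.

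**Lemma 2.** *Let $G'$ have singular values in $[c,C]$, and let $m\le m_0$ for a small constant $m_0$. Let $Y$ be symmetric, with $\|Y\|\le\eta$ and $\|E^TYE\|+\|T^TYT\|\le m\eta$. Then $Z=\Pi(N_{G'}+Y)-\Pi(N_{G'})$ satisfies*
$$\|Z\|\le C\eta,\qquad\|E^TZE\|+\|T^TZT\|\le C(\eta^2+m\eta).$$

*Proof.* Take the polar decomposition $G'=F'O$ and replace $T$ by $TO^T$. This changes none of the norms in the statement. Now $N:=N_{G'}=EF'T^T+TF'E^T$ and $E^TT=O(m)$. Write $\Pi=\Pi(N)$. By (S.2) and (S.3), $\|Z\|\le C\eta$, and both $\Pi E$ and $\Pi T$ equal $(E+T)/2+O(m)$.

Write $\approx$ for equality up to $O(\eta^2+m\eta)$. Since $\Pi+Z$ is a projection, $Z-\Pi Z-Z\Pi=Z^2\approx0$. Multiplying on both sides by $E+T$, and separately by $E-T$, gives $(E\pm T)^TZ(E\pm T)\approx0$. Adding these two relations yields
$$E^TZE+T^TZT\approx0 .$$

Since $\Pi+Z$ commutes with $N+Y$, we have $NZ-ZN\approx\Pi Y-Y\Pi$. Multiply on the left by $E^T$ and on the right by $T$. Using $E^TN=F'T^T+O(m)$ and $NT=EF'+O(m)$, we get
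$$F'(T^TZT)-(E^TZE)F'\approx\tfrac12(T^TYT-E^TYE)\approx0 .$$
Hence $F'(E^TZE)+(E^TZE)F'\approx0$. In an eigenbasis of $F'$, the left side multiplies each entry of $E^TZE$ by a sum of two eigenvalues, which is at least $2c$. So $E^TZE\approx0$, and then $T^TZT\approx0$. ∎

**Lemma 3.** *Let $\beta+\epsilon/\sqrt m$ be below a small constant, and let $X$ be an orthonormal basis of the range of $\Pi(N_\tau)$. For every partition $\mathcal S$,*
$$|J_X(\mathcal S)-J_U(\mathcal S)|\le\tfrac12\Delta(\mathcal S)+C(\beta m+\epsilon\sqrt m).$$

*Proof.* We have $\|N_\tau-N_F\|\le C(\beta+\epsilon)$. If $m>m_0$, the claim follows from (S.2). Suppose $m\le m_0$. Put $x_l=E^Tw_l$ and $y_l=T^Tw_l$. By (S.4), $\|x_l\|\|y_l\|\le Cm$.

First consider $Z_1=\Pi(N_G)-\Pi(N_F)$, which has norm $O(\beta)$. Move from $F$ to $G$ along a line in $j$ equal steps. Lemma 2 applies to each step with $\eta=C\beta/j$. Summing and letting $j\to\infty$ gives $\|E^TZ_1E\|+\|T^TZ_1T\|\le C\beta m$. The range of $Z_1$ lies in the column span of $(E,T)$, and the projection of $w_l$ onto this span is $Ex_l+Ty_l+O(m)$. The cross term is $O(\beta\|x_l\|\|y_l\|)$. Therefore $|w_l^TZ_1w_l|\le C\beta m$.

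Next consider $Z_2=\Pi(N_\tau)-\Pi(N_G)$. Let $r_l^2=1-\max(\|x_l\|^2,\|y_l\|^2)$. Then $w_l$ is at distance $r_l$ from $Ex_l$ or from $Ty_l$. Lemmas 1 and 2 give
$$|w_l^TZ_2w_l|\le C(\epsilon^2+m\epsilon+\epsilon r_l).$$
On the other hand,
$$\|U^Tw_l\|^2\le\tfrac12(\|x_l\|+\|y_l\|)^2\le\tfrac12(1-r_l^2)+Cm .$$
Since $J_U(\mathcal V)\ge K/2$, this implies $\sum_lr_l^2\le2\Delta(\mathcal S)+Cm$. Using $\epsilon\le\sqrt m$, the total contribution of $Z_2$ is at most
$$C\epsilon\sqrt m+C\epsilon\sqrt{\Delta(\mathcal S)}\le\tfrac12\Delta(\mathcal S)+C'\epsilon\sqrt m.\qquad∎$$

#### S2.3. The clustering step

Let $\zeta=\|\hat M-M_\tau\|$. Let $\mu_k=\sqrt{(1+m_k)/(2n_k)}\,\iota_k$, which is the mean of the rows of $U$ over $V_k$.

**Lemma 4.** *There is a constant $\eta_0>0$ such that the following holds whenever $\eta:=\beta+\epsilon/\sqrt m+\zeta\le\eta_0$. Label the clusters so as to attain $L(\hat{\mathcal S})$. After an orthogonal change of basis, $\hat X$ and its cluster centers $\hat\mu_k$ satisfy*
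$$\|\hat X-U\|\le C\eta,\qquad\|\hat\mu_k-\mu_k\|\le C\sqrt{\eta/n},\qquad L(\hat{\mathcal S})\le Cm^2\zeta^2 .$$

*Proof.* By (S.2), we can choose the bases so that $\|X-U\|\le C\eta$ and $\|\hat X-X\|_F\le Cm\zeta$. The factor $m$ appears because $N_\tau=2mM_\tau$ has gap at least $c$.

We have $J_{\hat X}(\hat{\mathcal S})\ge J_{\hat X}(\mathcal V)$. Applying Lemma 3 to both partitions gives $\Delta(\hat{\mathcal S})\le Cm\eta$. By (3.1), $L(\hat{\mathcal S})\le C\eta$. Hence $|\hat S_k|=n_k(1+O(\eta))$ and $\|w_k-e_k\|\le C\sqrt\eta$. The bound on the centers follows from
$$\hat\mu_k=|\hat S_k|^{-1/2}w_k^T\hat X.\tag{S.6}$$

Now $X=N_\tau X(X^TN_\tau X)^{-1}$ and $U=N_FU(U^TN_FU)^{-1}$. Row $i$ of $N_F$ has norm at most $C\omega_i/\sqrt n$. By Lemma 1 and $\|G-F\|\le C\beta$, row $i$ of $N_\tau-N_F$ has norm at most $C\eta\omega_i/\sqrt n$. Thus $\|X_i-U_i\|\le C\eta\omega_i/\sqrt n$.

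For $i\in V_k$ we have $U_i=\omega_i\iota_k/\sqrt{2(1+m_k)n_k}$. So, for $l\ne k$,
$$\|U_i-\mu_l\|^2-\|U_i-\mu_k\|^2=\frac{\omega_i}{n_k}-\frac{1+m_k}{2n_k}+\frac{1+m_l}{2n_l}\ge\frac{\omega_i}{2n}.$$
The function $x\mapsto\|x-\hat\mu_l\|^2-\|x-\hat\mu_k\|^2$ is affine, with gradient $O(n^{-1/2})$. Its value at $X_i$ is at least $\omega_i(1/2-C\sqrt\eta)/n\ge1/(4n)$.

An optimal partition assigns each row to a nearest center. A misplaced node therefore has $\|\hat X_i-X_i\|\ge c/\sqrt n$. By the usual counting argument (Lei and Rinaldo (2015)), there are at most $Cn\|\hat X-X\|_F^2$ such nodes. ∎

#### S2.4. The sampling noise

We use Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016). Let $Y$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. If $|Y_{ij}|\le\sigma_*$ and $\sum_j\mathbb EY_{ij}^2\le\sigma^2$ for all $i,j$, then $\mathbb P(\|Y\|\ge5\sigma+t)\le n\exp\{-t^2/(C\sigma_*^2)\}$.

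For $D^{-1/2}(A-P)D^{-1/2}$ we may take $\sigma^2=\sigma_*=1/\delta$. Let $\delta\ge C_0\log n$, and let $\hat d_i$ be the observed degrees. This bound and Bernstein's inequality give an event $\mathcal G$, of probability at least $1-1/n$, on which
$$\|D^{-1/2}(A-P)D^{-1/2}\|\le\frac C{\sqrt\delta},\qquad\max_i\Big|\frac{\hat d_i}{d_i}-1\Big|\le C\sqrt{\frac{\log n}\delta}\le\frac12.\tag{S.7}$$

**Lemma 5.** *If Condition 1 holds, $\delta\ge C_0\log n$ and $R\le\delta$, then $\mathbb E[\zeta^2\mathbf 1_{\mathcal G}]\le CR/\delta$.*

*Proof.* Put $\|Y\|_*=\|D_\tau^{1/2}YD_\tau^{-1/2}\|$, so that $\|Y\|\le\sqrt R\,\|Y\|_*$. We have
$$\Xi:=\hat Q_\tau-Q_\tau=\hat D_\tau^{-1}(A-P)+(\hat D_\tau^{-1}D_\tau-I)Q_\tau.\tag{S.8}$$
On $\mathcal G$, the first term has $*$-norm at most $C/\sqrt\delta$. Each diagonal entry of $(\hat D_\tau^{-1}D_\tau-I)\mathbf 1_{\mathcal G}$ has second moment at most $4/\delta$. The matrix $D_\tau^{-1/2}P_\tau D_\tau^{-1/2}$ has norm one and rank at most $K+1$. Bounding the second term through the Frobenius norm, we get $\mathbb E[\|\Xi\|_*^2\mathbf 1_{\mathcal G}]\le C/\delta$.

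Both walks are reversible, so $\|W_\tau\|_*\le C$ and, on $\mathcal G$, $\|\hat W_\tau\|_*\le C$. Also $\hat W_\tau-W_\tau=\alpha\hat W_\tau\Xi W_\tau$. Accounting for the deleted diagonal by Lemma 1, on $\mathcal G$ we have
$$\zeta\le2\|\hat W_\tau-W_\tau\|+\max_i(H_\tau)_{ii}\le C\sqrt R\,\|\Xi\|_*+CR/n.\tag{S.9}$$
The claim follows because $R\le\delta\le n$. ∎

*Proof of Theorem 2.* We may assume $R\le\delta$. We have $\epsilon/\sqrt m\le\epsilon R^{1/4}\le c_0^{1/4}$. Choose $\beta_0+c_0^{1/4}\le\eta_0/2$. Then $L(\hat{\mathcal S})\le C\zeta^2$, by Lemma 4 if $\zeta\le\eta_0/2$ and trivially otherwise. Lemma 5 gives $\mathbb EL(\hat{\mathcal S})\le CR/\delta+1/n\le C_0R/\delta$. ∎

### S3. Proof of Theorem 3

In model (4.1), all $m_k$ equal $m$, $Q=m^{-1}E\Gamma T^T$, and $G=F=f(\Gamma)$.

#### S3.1. The example of section 4.1

**Lemma 6.** *For a small constant $b$ and a large constant $C_1$, the example of section 4.1 has $L(\hat{\mathcal S})>1/(2K)$ whenever $\zeta\le1$.*

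*Proof.* The constants $c,C$ below do not depend on $b$ or $C_1$. In this example $\bar d\asymp\delta$ and $s_k^2\asymp R_0\delta^2$. So $m\asymp R_0^{-1/2}\le\epsilon^2/\sqrt{C_1}$.

*Step 1: the eigenspace.* From $H_\tau=\alpha W_\tau Q_\tau$ and (S.5),
$$mH_\tau=\Phi T^T+O(m),\qquad\Phi=\alpha W_\tau\,\mathrm{diag}(\psi)E\Gamma .$$
Note that $1/2\le\psi_i\le1$. Let $\bar\psi=\sum_{i\in V_1}d_i\psi_i/v$. For $a\in\mathbb R^K$ orthogonal to $\mathbf 1$, (S.5) shows that $\mathrm{diag}(\psi)Ea$ is an eigenvector of $Q_\tau$ with eigenvalue $\lambda\bar\psi$. Hence
$$\Phi a=\frac{\alpha\lambda}{1-\alpha\lambda\bar\psi}\,\mathrm{diag}(\psi)Ea,\qquad\Phi\frac{\mathbf 1}{\sqrt K}=\frac{\alpha W_\tau\psi}{\sqrt n}.$$
The entries of $W_\tau\psi$ lie in $[c,C]$. By symmetry they depend only on the degree of the node, so the two displayed vectors are orthogonal.

Define $\tilde E$ by
$$\tilde Ea=\frac{\mathrm{diag}(\psi)Ea}{\|\mathrm{diag}(\psi)e_1\|}\quad(a\perp\mathbf 1),\qquad\tilde E\frac{\mathbf 1}{\sqrt K}=\phi:=\frac{W_\tau\psi}{\|W_\tau\psi\|}.$$
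It has orthonormal columns and entries $O(n^{-1/2})$, so $\tilde E^TT=O(m)$. Moreover $\Phi=\tilde E\tilde F$, with $\tilde F$ symmetric and its eigenvalues in $[c,C]$. Since $\zeta\le1$, (S.3) applies to $2m\hat M$. The first bound in (S.4) also holds for $\tilde E$, so the cross terms are $O(m)$. For every partition, therefore,
$$J_{\hat X}(\mathcal S)=\tfrac12J_{\tilde E}(\mathcal S)+\tfrac12J_T(\mathcal S)+O(m).\tag{S.10}$$

*Step 2: the hub partition.* Put $\gamma_0=\langle\phi,\mathbf 1/\sqrt n\rangle^2$. Each hub cluster has $\|T^Tw\|^2=1-O(m^2)$. The remaining cluster has $w=\mathbf 1/\sqrt n+O(m)$. Thus
$$J_{\hat X}(\mathcal H)\ge\tfrac12(K-1+\gamma_0)-Cm .$$

*Step 3: nearly correct partitions.* Suppose $L(\mathcal S)\le1/(2K)$. Every cluster then has at least $n/(2K)$ nodes, so $J_T(\mathcal S)=O(m^2)$ by (S.4).

Replace each hub row of $\tilde E$ by the row of a node of degree $\delta$ in the same community. This changes $\tilde E$ by $O(m)$. In the new matrix, rows of one community are within $Cb/\sqrt n$ of each other. For the direction $\phi$, this follows from $W_\tau\psi=\psi+\alpha Q_\tau W_\tau\psi$ and (S.5). Rows of different communities $V_k,V_l$ are at least $c/\sqrt n$ apart, as is seen by taking $a=(\iota_k-\iota_l)^T$.

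For the new matrix, $\mathcal V$ has k-means cost at most $Cb^2$. An optimal partition must therefore have a center within $Cb/\sqrt n$ of the rows of each community. For small $b$ these $K$ centers are distinct, and nearest-center assignment returns $\mathcal V$. So $\mathcal V$ is optimal for the new matrix, and $J_{\tilde E}(\mathcal S)\le J_{\tilde E}(\mathcal V)+Cm$.

Finally,
$$J_{\tilde E}(\mathcal V)=\|E^T\tilde E\|_F^2=\gamma_0+(K-1)\frac{(n^{-1}\sum_i\psi_i)^2}{n^{-1}\sum_i\psi_i^2}\le\gamma_0+K-1-cb^2\epsilon^2 .$$
The inequality holds because $\psi$ takes two values at least $b\epsilon/6$ apart, each on at least a third of the nodes. By (S.10), $J_{\hat X}(\mathcal H)-J_{\hat X}(\mathcal S)\ge cb^2\epsilon^2/2-Cm$. This is positive when $C_1$ is large, so $\mathcal S$ is not optimal. ∎

By Lemma 5 and Markov's inequality, there is a constant $\kappa_0>0$ such that, for large $n$,
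$$C_1\epsilon^{-4}\le\min(R,\kappa_0\delta)\quad\Longrightarrow\quad\mathrm{Risk}_\tau(\delta,R,0)\ge1/(4K).\tag{S.11}$$

The argument also covers the data-driven choice of $\tau$. Take $R_0=10^4C_1$ and $\delta\gg\log n$. On $\mathcal G$, (S.7)–(S.9) give $\zeta\le C\sqrt{R_0\log n/\delta}$ for all $\tau\in[0,\delta]$ at once. On the same event, one tenth of the observed average degree lies in $[\delta/10,\delta]$ for large $n$. So Lemma 6 applies.

#### S3.2. The example of section 4.2

**Lemma 7.** *Suppose $\epsilon\to0$, $\delta/\log n\to\infty$ and $KR_1^2\delta\le n$. For every sufficiently small fixed $\kappa$, the example of section 4.2 has $\liminf\mathbb EL(\hat{\mathcal S})>0$.*

*Proof.* Constants, including those in $O(\cdot)$, do not depend on $\kappa$. Limits are taken as $n\to\infty$ with $\kappa$ fixed. We have $h\to\infty$, $v\sim n'\delta$, $s_k^2\sim2\delta^2$ and $m\to2^{-1/2}$. Let $I_{\rm h}$ and $I_{\rm o}$ be the coordinate projections onto the hubs and the ordinary nodes. The rows of $E$ and $T$ at ordinary nodes have norm $O(n^{-1/2})$.

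*Step 1: linearization.* Put $\Psi=\delta^{-1}I_{\rm o}(A-P)I_{\rm h}$. On $\mathcal G$, $\|\Psi\|\le C\sqrt\kappa$, and the other three blocks of $D^{-1}(A-P)$ have norm $O(\delta^{-1/2})$. The norms of $W$ and $Q_\tau$ are bounded, and $W_\tau=W+o(1)$ by Lemma 1. So (S.7) and (S.8) give $\Xi=\Psi+o_P(1)$. In the identity
$$\hat W_\tau-W_\tau=\alpha W_\tau\Xi W_\tau+\alpha^2\hat W_\tau\Xi W_\tau\Xi W_\tau,$$
the last term has norm at most $C\sqrt{R_1}\|\Xi\|_*^2=o_P(1)$ on $\mathcal G$. Also,
$$\mathbb E\|T^T\Psi\|_F^2\le\frac C{n\delta^2}\sum_jd_j\le\frac C\delta,$$
so $H\Psi=o_P(1)$. Hence $\hat W_\tau-I=H+\alpha\Psi W+o_P(1)$.

The diagonal of this matrix is uniformly $o_P(1)$. Indeed, $H_{ii}\le CR_1/n$ and $\Psi_{ii}=0$. The entry $(\Psi H)_{ii}$ vanishes unless $i$ is ordinary, and then column $i$ of $H$ has norm $O(n^{-1/2})$. Thus
$$2\hat M=H+H^T+\alpha\Psi W+\alpha W^T\Psi^T+o_P(1).\tag{S.12}$$

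*Step 2: nodes that meet only wrong hubs.* Let $\ell=\lceil\kappa^{-2}\rceil$. Let $\mathcal B$ be the set of ordinary nodes of $V_2$ with exactly $\ell$ hub neighbors, all in $V_1$. For an ordinary node of $V_2$, the numbers of hub neighbors in the communities $V_k$ are independent binomial variables. They converge to Poisson variables with means $\Gamma_{2k}/\kappa$. Different ordinary nodes are independent. Hence, in probability,
$$|\mathcal B|/n\to\rho:=K^{-1}e^{-1/\kappa}(\Gamma_{21}/\kappa)^\ell/\ell!>0 .$$

Let $I_{\mathcal B}$ be the coordinate projection onto $\mathcal B$, and put $A'=\delta^{-1}I_{\mathcal B}AI_{\rm h}$. The number of neighbors in $\mathcal B$ of a given hub of $V_1$ is binomial, with mean $(1+o(1))\rho n\ell/h\gg\log n$. With probability tending to one, all these numbers are at most $2\rho n\ell/h$. The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Therefore
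$$\|A'\|\le\delta^{-1}\ell\sqrt{2\rho n/h}\le C\ell\kappa\sqrt\rho .$$

We have $I_{\mathcal B}\Psi=A'-I_{\mathcal B}QI_{\rm h}$ and $I_{\mathcal B}\Psi^T=0$. The matrices $I_{\mathcal B}Q$, $I_{\mathcal B}H$ and $I_{\mathcal B}H^T$ have norm $O(\sqrt{|\mathcal B|/n})$. So (S.12) gives, with probability tending to one,
$$2I_{\mathcal B}\hat M=\alpha A'W+O(\sqrt\rho).\tag{S.13}$$

*Step 3: their positions.* By Lemma 5, with probability at least $1/2$ for large $n$, the bounds of Step 2 hold together with $\zeta\le C\sqrt\kappa$. Work on this event. Lemma 4 applies with $\eta\le C\sqrt\kappa$. We have $\hat X=2m\hat M\hat X\hat\Lambda^{-1}$, where
$$\hat\Lambda=2m\hat X^T\hat M\hat X=(1+m)F+O(\sqrt\kappa).$$
Since $\|I_{\rm h}H\|\le C\sqrt{h/n}\to0$, we also have $A'W=A'+o(1)$. Using (S.13) and $\ell\kappa^{3/2}\ge1$,
$$I_{\mathcal B}\hat X=\frac{\alpha m}{1+m}A'UF^{-1}+O(\ell\kappa^{3/2}\sqrt\rho).$$

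The row of $U$ at a hub of $V_1$ is a positive multiple of $\iota_1$, of order $R_1/\sqrt n$. So each row in $\mathcal B$ of the main term equals $a\,\iota_1F^{-1}$, with $a\asymp\ell\kappa/\sqrt n$. The error term has $K$ columns. Hence at least half of its rows in $\mathcal B$ have norm at most $C\ell\kappa^{3/2}/\sqrt n$.

The matrix $F^{-1}$ is $I/f(\lambda)$ plus a multiple of $\mathbf 1\mathbf 1^T$, so $\langle\iota_1F^{-1},\mu_1-\mu_2\rangle\ge c/\sqrt n$. For those rows, Lemma 4 now gives
$$\|\hat X_i-\hat\mu_2\|^2-\|\hat X_i-\hat\mu_1\|^2\ge\frac{\ell\kappa(c-C\kappa^{1/4})-C}n .$$
Since $\ell\kappa\ge1/\kappa$, this is positive for small $\kappa$. These nodes of $V_2$ are misplaced, so $\liminf\mathbb EL(\hat{\mathcal S})\ge\rho/6$. ∎

*Proof of Theorem 3.* Suppose the risk tends to zero along a subsequence. By (S.11), $C_1\epsilon^{-4}>\min(R,\kappa_0\delta)$ eventually along it, where the left side is infinite if $\tau=0$. Under (b) we have $C_1\epsilon^{-4}\le R$, which forces $R>\kappa_0\delta$. So under either (a) or (b), eventually $R\ge\kappa\delta$ for some small fixed $\kappa>0$. It follows that $\epsilon\to0$. The example of section 4.2 then belongs to the class, and Lemma 7 gives a contradiction. ∎

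### S4. Proof of Proposition 1

We may assume $\beta\le1$. Choose a small $z>0$ such that $p=1/2+z$ and $q=1/2-2z$ satisfy $1<p/q<1+\beta$. Let $\Omega$ be the $2\times2$ matrix with both rows equal to $(q,p)/(p+q)$. Define $\lambda$ by $f(\lambda)=zf(1)$, and put
$$\Gamma_0=\lambda I+(1-\lambda)\Omega,\qquad B=\mathrm{diag}(q,p)\,\Gamma_0 .$$
Then $B$ is symmetric and positive definite. Take two communities of size $n/2$. If all $\theta_i=1$, then $s_2/s_1=p/q$, $Q=E\Gamma_0E^T$ and $H=f(1)EG_0E^T$, where
$$G_0=zI+(1-z)\Omega=\begin{pmatrix}1/2-z&1/2+z\\1/2-2z&1/2+2z\end{pmatrix}.$$
The matrix $G_0+G_0^T$ has determinant $z(4-9z)$ and is positive definite. A direct calculation gives
$$y:=\iota_1G_0(G_0+G_0^T)^{-1}=\frac{(1/2-3z,\ 3/2-3z)}{4-9z}.$$
This point is strictly nearer to $\iota_2$ than to $\iota_1$.

Now set $\theta_i=\eta$ on a set $\mathcal B$ of $\lfloor\eta n/2\rfloor$ nodes of $V_1$. Write $o_\eta(1)$ for terms that vanish as $\eta\to0$, uniformly in $n$. By (S.1),
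$$T=E+o_\eta(1),\quad m=1+o_\eta(1),\quad G=f(1)G_0+o_\eta(1),\quad s_2/s_1=p/q+o_\eta(1).$$
So the gap of $N_G$ stays away from zero, and its leading eigenspace has an orthonormal basis $X=E+o_\eta(1)$. For $i\in\mathcal B$ we have $\sqrt n\,\|T_i\|=o_\eta(1)$. The identity $X=N_GX(X^TN_GX)^{-1}$ then gives
$$\sqrt{n/2}\,X_i=y+o_\eta(1),\qquad i\in\mathcal B .$$

Fix a small $\eta$. The degrees have order $n$, so Lemma 5 and (S.2) give $\|\hat X-X\|_F=o_P(1)$ in a suitable basis. On the event $L(\hat{\mathcal S})\le\eta/4$, (S.6) gives $\sqrt{n/2}\,\hat\mu_k=\iota_k+o_\eta(1)+o_P(1)$. All but $o_P(n)$ nodes of $\mathcal B$ are then strictly nearer to $\hat\mu_2$ than to $\hat\mu_1$, so $L(\hat{\mathcal S})\ge\eta/2-o_P(1)$. Hence this event has probability tending to zero. ∎

## References

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *The Annals of Probability* **44**, 2479–2506.

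Chen, F., Zhang, Y. and Rohe, K. (2020). Targeted sampling from massive block model graphs with personalized PageRank. *Journal of the Royal Statistical Society, Series B* **82**, 99–126.

Gulikers, L., Lelarge, M. and Massoulié, L. (2017). A spectral method for community detection in moderately sparse degree-corrected stochastic block models. *Advances in Applied Probability* **49**, 686–721.

Jin, J. (2015). Fast community detection by SCORE. *The Annals of Statistics* **43**, 57–89.

Jing, B.-Y., Li, T., Ying, N. and Yu, X. (2022). Community detection in sparse networks using the symmetrized Laplacian inverse matrix (SLIM). *Statistica Sinica* **32**, 1–22.

Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Physical Review E* **83**, 016107.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *The Annals of Statistics* **43**, 215–237.

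Liu, F., Wang, K. and Wang, W. (2026). Geometric bias in eigenspace perturbation under random heterogeneous noise. *arXiv:2606.11263*.

Modell, A. and Rubin-Delanchy, P. (2021). Spectral clustering under degree heterogeneity: A case for the random walk Laplacian. *arXiv:2105.00987*.

Park, J. and Hao, N. (2026). Spectral embeddings of degree-α Laplacians in random dot product graphs. *arXiv:2608.10845*.

Qin, T. and Rohe, K. (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. In *Advances in Neural Information Processing Systems* **26**.

Qing, H. and Wang, J. (2020). Estimating mixed-memberships using the symmetric Laplacian inverse matrix. *arXiv:2012.09561*.

Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* **102**, 315–323.

Zha, H., He, X., Ding, C., Gu, M. and Simon, H. (2001). Spectral relaxation for k-means clustering. In *Advances in Neural Information Processing Systems* **14**.
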